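# SOLVABILITY OF ROW SUFFICIENT WEIGHTED COMPLEMENTARITY PROBLEMS OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted linear complementarity problem of full row rank is called row sufficient at a weight if all adjoint problems with that weight have convex solution sets. We prove that, over any symmetric cone, a strictly feasible problem that is row sufficient at every weight has a nonempty compact solution set for every weight. No monotonicity, $P_*(\kappa)$ inequality or $R_0$ property is assumed. Over a product of $r$ second-order cones, row sufficiency at the zero weight alone gives the same conclusion for all strictly feasible right-hand sides outside at most $r$ explicit hyperplanes. The bound $r$ is attained. In particular, the existence theorem of Cottle, Pang and Venkateswaran fails on the three-dimensional second-order cone, even for strictly feasible problems that are both row and column sufficient at the zero weight.

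**Keywords.** Weighted complementarity problem; Row sufficient; Solvability; Symmetric cone; Second-order cone.

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra with product $\circ$ and symmetric cone $K$. Given linear maps $Q,R:V\to V$, a vector $q\in V$ and a *weight* $w\in K$, the *weighted complementarity problem* (wCP) asks for a pair $(x,s)$ with

$$x\circ s=w,\qquad Qx+Rs=q,\qquad x\in K,\ s\in K. \tag{1.1}$$

We put $\pi(x,s)=Qx+Rs$ and assume throughout that $\pi$ is onto, that is, $(Q,R)$ has full row rank. The feasible set and the solution set are

$$\mathscr F(q)=\{(x,s)\in K\times K:\pi(x,s)=q\},\qquad \mathscr F^*(q,w)=\{(x,s)\in\mathscr F(q):x\circ s=w\}.$$

The vector $q$ is *strictly feasible* if it lies in the open convex cone $\mathscr Q=\pi(\operatorname{int}K\times\operatorname{int}K)$.

On the nonnegative orthant, the theory of sufficient matrices has two halves, both due to Cottle, Pang and Venkateswaran [1]. Column sufficiency means that all unweighted solution sets are convex. Row sufficiency, which is column sufficiency of the transpose, makes every feasible unweighted problem solvable. Potra introduced the wCP in [2] and showed in [3] that sufficient, strictly feasible problems on the orthant are solvable for every weight. Chi and Chen [4] carried the convexity half over to weighted problems on second-order cones, under a cross commutative property of the kind introduced by Gowda and Song [5]. Their results on unique solvability and on the existence of maximal complementarity solutions take solvability as a hypothesis.

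Over symmetric cones, existence results are available for monotone problems (Monteiro and Pang [6], Yoshise [7]), for $R_0$-pairs of nonzero degree (Chi, Gowda and Tao [8]), and for copositive maps under an interiority condition (Gowda [9]). For unweighted problems, Luo and Xiu [10] treated the Cartesian $P_*(\kappa)$ class, and López, López and Ramírez [11] gave further existence results. Qin, Kong and Han [12] studied row and column sufficiency on Euclidean Jordan algebras. We know of no existence theorem on a nonpolyhedral cone that assumes only sufficiency and strict feasibility.

The two tools used on the orthant are both unavailable here. The first is the Frank–Wolfe theorem, by which $\langle x,s\rangle$ attains its minimum on a feasible polyhedron. The second is Väliaho's theorem [13] that sufficient matrices satisfy a $P_*(\kappa)$ inequality, which supplies a priori bounds [14]. Example 6.1 shows that its analogue with the Cartesian $P_*(\kappa)$ inequality is false for the problems considered here.

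In this paper we establish the existence half of the theory. Theorem 4.2 covers all symmetric cones and assumes row sufficiency at every weight. Theorem 5.1 covers second-order cones and assumes it at the zero weight only. The two hypotheses coincide on the orthant. On a second-order cone they lead to different conclusions, as Table 1 shows.

TABLE 1. Strictly feasible vectors $q$ for which (1.1) is solvable for every weight

| cone | hypothesis | which $q$ | reference |
|---|---|---|---|
| orthant | sufficient | all | [3] |
| symmetric | monotone | all | [6, 7] |
| symmetric | row sufficient at every weight | all | Theorem 4.2 |
| $r$ second-order cones | row sufficient at weight $0$ | all outside at most $r$ hyperplanes | Theorem 5.1 |
| three-dimensional second-order cone | row and column sufficient at weight $0$ | not all, in general | Example 5.1 |

Section 2 collects facts on Jordan algebras, and Section 3 defines sufficiency at a weight. Sections 4 and 5 contain the two existence theorems. Section 6 deals with maximal complementarity.

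We write $e$ for the unit, $m$ for the rank of $V$, and $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Norms and transposes refer to this inner product, and $x\succeq y$ means $x-y\in K$. The simple summands of $V$ are called *blocks*.

## 2. Preliminaries

Let $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. Both operators are self-adjoint. The following facts are standard; see [15] unless another reference is given.

**(J1)** Every $x$ has a spectral decomposition $x=\sum_{i=1}^m\lambda_ic_i$ in a Jordan frame. The ordered eigenvalues are $1$-Lipschitz functions of $x$ [16]. We have $x=x^+-x^-$, where $x^+$ is the projection of $x$ onto $K$, so the map $x\mapsto|x|=2x^+-x$ is nonexpansive. Two elements operator commute exactly when they share a frame. The cone $K$ is self-dual, and for $x,s\in K$ the conditions $\langle x,s\rangle=0$ and $x\circ s=0$ are equivalent.

**(J2)** A frame gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. For $x=\sum\lambda_ic_i$, the operators $L(x)$ and $P(x)$ act on $V_{ij}$ as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. For an index set $I$ put $c_I=\sum_{i\in I}c_i$. Then $P(c_I)$ is the orthogonal projection onto a subalgebra $V(c_I)$ with unit $c_I$.

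**(J3)** We have $P(P(x)y)=P(x)P(y)P(x)$ and $P(x)K\subseteq K$, with equality for invertible $x$. For $x\in\operatorname{int}K$, (J2) gives

$$L(x)=P(x)L(x^{-1}),\qquad L(x)^{-1}=\int_0^\infty P(\exp(-\tau x/2))\,d\tau .$$

In particular, $L(x)^{-1}K\subseteq K$.

**(J4)** For $x,x'\in\operatorname{int}K$ there is $g\in\operatorname{int}K$ with $P(g)x=x'^{-1}$ [17]. Taking inverses gives $P(g)x'=x^{-1}$, and hence

$$x^{-1}-x'^{-1}=-P(g)(x-x').$$

Moreover, $\det x\det x'\le(\langle x,x'\rangle/m)^m$.

**(J5)** If $x+s\in K$ and $x\circ s\in K$, then $x,s\in K$. If in addition $x\circ s\in\operatorname{int}K$, then $x,s\in\operatorname{int}K$ [8, Proposition 1 and Section 4].

## 3. Sufficient Weighted Complementarity Problems

Put $\mathscr C_w=\{(x,s)\in K\times K:x\circ s=w\}$. Note that $\mathscr C_e=\{(x,x^{-1}):x\in\operatorname{int}K\}$. Let $\mathscr L=\operatorname{Ker}\pi$, and define the *adjoint subspace*

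$$\mathscr L^*=\{(R^Ty,-Q^Ty):y\in V\}=\{(u,v):\langle u,b\rangle=\langle v,a\rangle\ \text{for all }(a,b)\in\mathscr L\}.$$

For the constraint $s=Mx+q$, these two subspaces are the graphs of $M$ and $M^T$.

**Definition 3.1.** The pair $(Q,R)$ is *column sufficient at* $w\in K$ if every translate of $\mathscr L$ meets $\mathscr C_w$ in a convex, possibly empty, set. It is *row sufficient at* $w$ if the same holds for $\mathscr L^*$.

On the orthant, sufficiency at $0$ is the classical notion [1], and it implies sufficiency at every weight [3]. On second-order cones, [4, Theorem 4.2(a)] says that the hypotheses of that paper imply column sufficiency at every weight. Imposed on $\mathscr L^*$, they therefore imply row sufficiency at every weight.

For interior weights, the inequality in the next lemma goes back to [6, 7].

**Lemma 3.1.** *Let $w\in K$, and let $(a,b)$ be the difference of two points of $\mathscr C_w$. Then $\langle a,b\rangle\le0$, and the following are equivalent:* (i) $\langle a,b\rangle=0$; (ii) $a\circ b=0$; (iii) *the segment joining the two points lies in $\mathscr C_w$.*

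*Proof.* By (J5), $\mathscr C_w$ is given by the equation $x+s=\varphi_w(x-s)$, where $\varphi_w(z)=\sqrt{z^2+4w}$. Suppose first that $w\in\operatorname{int}K$. The derivative of $\varphi_w$ at $x-s$ is $L(x+s)^{-1}L(x-s)$. With $G=P(x^{1/2})$, polarization of the first identity in (J3) gives

$$L(x+s)^2-L(x-s)^2=2L(w)+2GL(G^{-1}s)G,$$

which is positive definite. So the derivative has norm at most one, and $\varphi_w$ is nonexpansive. By continuity this holds for all $w\in K$. Thus $4\langle a,b\rangle=\|a+b\|^2-\|a-b\|^2\le0$.

A nonexpansive map of a Euclidean space that preserves the distance between two points is affine on the segment joining them. Hence (i) implies (iii). Along the segment, the product equals $w-\tau(1-\tau)\,a\circ b$, so (iii) implies (ii). Taking traces shows that (ii) implies (i). □

Consequently, row sufficiency at $w$ is equivalent to

$$(u,v)\in\mathscr L^*\cap(\mathscr C_w-\mathscr C_w)\ \Longrightarrow\ \langle u,v\rangle=0, \tag{3.1}$$

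and column sufficiency at $w$ is equivalent to the same implication for $\mathscr L$.

**Remark 3.1.** A pair is *Cartesian* $P_*(\kappa)$ if $\langle a,b\rangle\ge-4\kappa\sum_l\max\{\langle a_l,b_l\rangle,0\}$ on $\mathscr L$, where $l$ runs over the blocks. The case $\kappa=0$ is monotonicity. Lemma 3.1, applied in each block, shows that such pairs are column sufficient at every weight.

They are also row sufficient at every weight, because $\mathscr L^*$ satisfies the same inequality. Indeed, $\|a-b\|^2\le(1+4\kappa)\|a+b\|^2$ on $\mathscr L$. So for $(u,v)\in\mathscr L^*$ we can choose $(a,b)\in\mathscr L$ with $a+b=u-v$. Then $\|u-v\|^2=\langle u+v,a-b\rangle$, which yields $-\langle u,v\rangle\le\kappa\|u+v\|^2$. Apply this after the substitution $(a,b)\mapsto(Da,D^{-1}b)$, with $D$ block diagonal and positive definite. The infimum of $\|Du+D^{-1}v\|^2$ over such $D$ is $4\sum_l\max\{\langle u_l,v_l\rangle,0\}$.

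**Example 3.1.** Let $V$ be simple, let $c\in K$ not be a multiple of $e$, and consider the constraint $s=\langle e,x\rangle c+q$. It is not monotone, and hence not Cartesian $P_*(\kappa)$.

Let $(x,s),(x',s')\in\mathscr C_w$ differ by an element of $\mathscr L^*$. Then $s'=s+\tau e$ with $\tau=\langle c,x'-x\rangle$. If $\tau>0$, then $x-x'=\tau L(s')^{-1}x\in K$, which forces $\tau\le0$. By symmetry $\tau=0$, so (3.1) holds. The pair is therefore row sufficient at every weight.

Put $\mathscr U=\{(x,s)\in K\times K:x\circ s\in\operatorname{int}K\}$. By (J5), this set is open.

**Lemma 3.2.** *Suppose that $(Q,R)$ is column (respectively, row) sufficient at every $w\in\operatorname{int}K$. If $(x,s)\in\mathscr U$, and $(a,b)$ in $\mathscr L$ (respectively, $\mathscr L^*$) satisfies $s\circ a+x\circ b=0$, then $(a,b)=0$.*

*Proof.* We have $(x+\tau a)\circ(s+\tau b)=x\circ s+\tau^2a\circ b$. For small $\tau>0$, the points with parameters $\pm\tau$ lie in the same $\mathscr C_w$, with $w\in\operatorname{int}K$. Convexity gives $a\circ b=0$. The product is then constant on the whole line, so by (J5) the line never meets the boundary of $K\times K$. Since this cone contains no line, $(a,b)=0$. □

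We shall use three algebraic conditions. The first is the condition of [4, Definition 3.1], applied to the adjoint; compare [12].

- **(A1)** If $(u,v)\in\mathscr L^*$, the elements $u,v$ operator commute, and $u\circ v\in-K$, then $u\circ v=0$.
- **(A2)** $Q-RP(g)$ is nonsingular for every $g\in\operatorname{int}K$.
- **(A3)** $QL(x)-RL(s)$ is nonsingular whenever $x,s\in\operatorname{int}K$ operator commute.

Condition (A2) says that $\mathscr L$ contains no nonzero pair $(a,-P(g)a)$. By transposition, it says the same of $\mathscr L^*$.

**Lemma 3.3.** *Row sufficiency at $0$ implies* (A1) *and* (A2). *Row sufficiency at all interior weights implies* (A3), *and* (A3) *implies* (A2).

*Proof.* A pair as in (A1) equals $(u^+,v^+)-(u^-,v^-)\in\mathscr C_0-\mathscr C_0$. By (3.1), the element $u\circ v$ of $-K$ has trace zero, so it vanishes.

Next let $(u,-P(g)u)\in\mathscr L^*$, and put $G=P(g^{1/2})$ and $z=Gu$. This pair equals $(G^{-1}z^+,Gz^-)-(G^{-1}z^-,Gz^+)\in\mathscr C_0-\mathscr C_0$. So (3.1) gives $\|z\|^2=0$, which proves (A2).

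If $x,s\in\operatorname{int}K$ operator commute, then $(x,s)\in\mathscr U$. The equation $(QL(x)-RL(s))^Ty=0$ reads $s\circ u+x\circ v=0$ for $(u,v)=(R^Ty,-Q^Ty)$. Lemma 3.2 and the surjectivity of $\pi$ give $y=0$, which proves (A3).

Finally, $QL(g^{-1})-RL(g)=(Q-RP(g))L(g^{-1})$ by (J3). □

## 4. Solvability of the wCP

We first describe how a sequence with bounded $\langle x_k,s_k\rangle$ can go to infinity.

**Lemma 4.1.** *Let $(x_k,s_k)\in K\times K$ be an unbounded sequence with $\langle x_k,s_k\rangle$ bounded and $\pi(x_k,s_k)\to q$. After passing to a subsequence, there are frames $c_i^k\to c_i$, a partition $\{1,\dots,m\}=I\cup J\cup B$ with $I\cup J\neq\emptyset$, and numbers $\lambda_i^k\to+\infty$ for $i\in I\cup J$, with the following property. Put*

$$\hat x_k=\sum_{i\in I}\lambda_i^kc_i^k,\qquad \hat s_k=\sum_{j\in J}\lambda_j^kc_j^k .$$

*For every $(x^0,s^0)$ with $\pi(x^0,s^0)=q$, there is a pair $(\xi,\eta)$ such that*

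$$\pi(\hat x_k,\hat s_k)\to\pi(\xi,\eta),\qquad P(c_J)\xi=P(c_J)x^0,\qquad P(c_I)\eta=P(c_I)s^0. \tag{4.1}$$

*Proof.* Let $z_k=x_k-s_k$ and $d_k=x_k-z_k^+=s_k-z_k^-$. Then

$$\langle x_k,s_k\rangle=\langle z_k^+,s_k\rangle+\langle z_k^-,x_k\rangle+\|d_k\|^2 .$$

The three terms are nonnegative, hence bounded. In particular, $z_k$ is unbounded.

Pass to a subsequence along which $\|z_k\|\to\infty$, the vectors $d_k$ and the frames of $z_k$ converge, and each eigenvalue of $z_k$ converges in $[-\infty,\infty]$. Let $I$, $J$ and $B$ index the eigenvalues whose limits are $+\infty$, $-\infty$ and finite, respectively. Let $\lambda_i^k$ be the absolute values of the eigenvalues. Then $(x_k-\hat x_k,s_k-\hat s_k)$ converges to some $(\rho,\sigma)$.

Since $\langle z_k^+,s_k\rangle$ is bounded, $\langle c_I^k,s_k\rangle\to0$. This number is the trace of $P(c_I^k)s_k\in K$, so $P(c_I^k)s_k\to0$. As $P(c_I^k)\hat s_k=0$, we get $P(c_I)\sigma=0$. Likewise $P(c_J)\rho=0$. Take $(\xi,\eta)=(x^0-\rho,s^0-\sigma)$. □

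The next theorem takes the place of the $P_*(\kappa)$ estimate. Its proof turns a diverging sequence into an exact null vector of one of the operators in (A3).

**Theorem 4.1.** *Assume* (A1) *and* (A3), *and let $q$ be strictly feasible. Then every sequence $(x_k,s_k)\in K\times K$ with $\langle x_k,s_k\rangle$ bounded and $\pi(x_k,s_k)\to q$ is bounded.*

*Proof.* Suppose not, and apply Lemma 4.1 with $x^0,s^0\in\operatorname{int}K$. Since $\pi$ is onto, there are $(\xi_k,\eta_k)\to(\xi,\eta)$ with $\pi(\xi_k,\eta_k)=\pi(\hat x_k,\hat s_k)$. We may assume that all ratios $\lambda_j^k/\lambda_i^k$ with $i\in I$, $j\in J$ converge in $[0,\infty]$. Fix $\theta>0$ different from all these limits.

*Step 1: corrections in the bounded part.* We claim that for each $h\in V(c_B)$ there is $(a_h,b_h)\in\mathscr L$, depending linearly on $h$, with

$$P(c_J)a_h=0,\qquad P(c_I)b_h=0,\qquad P(c_B)(\theta a_h+b_h)=h. \tag{4.2}$$

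Otherwise some nonzero $h\in V(c_B)$ is orthogonal to $\theta a+b$ for all $(a,b)\in\mathscr L$ that satisfy the first two equations. By linear algebra, there are then $u_I\in V(c_I)$ and $v_J\in V(c_J)$ with

$$\langle h,\theta a+b\rangle=\langle v_J,a\rangle-\langle u_I,b\rangle\qquad\text{for all }(a,b)\in\mathscr L.$$

Thus $(u_I+h,\,v_J-\theta h)\in\mathscr L^*$. Frames of the three subalgebras combine to a common frame for these two elements, and their product is $-\theta h^2$. This contradicts (A1).

*Step 2: choice of the correction.* Let $D$ be the closed unit ball of $V(c_B)$ centered at $h_0=P(c_B)(\theta\xi+\eta)$. For $h\in D$ put

$$a=\hat x_k-\xi_k+a_h,\qquad b=\hat s_k-\eta_k+b_h,\qquad y=\theta a-b,\qquad t=\theta a+b .$$

Then $(a,b)\in\mathscr L$. All estimates below are for $k\to\infty$ and are uniform in $h\in D$.

Write $\hat y=\theta\hat x_k-\hat s_k=\sum\hat\mu_ic_i^k$ and $d=\hat y-y=O(1)$. By (J1), $y=\sum\mu_if_i$ in a frame numbered so that $\mu_i=\hat\mu_i+O(1)$. For large $k$, the three groups of eigenvalues indexed by $I,J,B$ are separated. Hence $f_I,f_J,f_B$ depend continuously on $h$.

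Since $(y-\mu_ie)\circ f_i=0$, we have

$$\sum_j(\hat\mu_j-\mu_i)^2\langle c_j^k,f_i\rangle=\langle(\hat y-\mu_ie)^2,f_i\rangle=\langle d^2,f_i\rangle=O(1).$$

All terms on the left are nonnegative. So, for $i$ and $j$ in different groups,

$$\langle c_j^k,f_i\rangle=O\big((|\hat\mu_i|+|\hat\mu_j|)^{-2}\big).$$

As $\|f_I-c_I^k\|^2=\langle f_I,e-c_I^k\rangle+\langle e-f_I,c_I^k\rangle$, it follows that $f_I\to c_I$. Similarly $f_J\to c_J$ and $f_B\to c_B$. The same estimate gives $\langle f_I+f_B,\hat s_k\rangle\to0$ and $\langle f_J+f_B,\hat x_k\rangle\to0$. Hence the elements $P(f_I)\hat s_k$, $P(f_B)\hat s_k$, $P(f_J)\hat x_k$ and $P(f_B)\hat x_k$ of $K$ tend to zero. With (4.1) and (4.2), this yields

$$P(f_I)(b+s^0)=o(1),\qquad P(f_J)(a+x^0)=o(1),\qquad P(f_B)t=h-h_0+o(1). \tag{4.3}$$

For large $k$, the continuous map $h\mapsto h-P(c_B)P(f_B)t$ therefore sends $D$ into itself. By Brouwer's theorem it has a fixed point, and we use this $h$ from now on. The vector $t_B=P(f_B)t$ then satisfies $t_B=(P(f_B)-P(c_B))t_B$. Since $\|P(f_B)-P(c_B)\|<1$ for large $k$,

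$$P(f_B)t=0. \tag{4.4}$$

*Step 3: solving $y\circ\omega=t$.* We have $t=|\hat y|+O(1)$, so $\gamma=|y|-t$ is bounded by (J1). Let $\gamma_{ij}$ be its Peirce components in the frame $(f_i)$. By the choice of $\theta$, there is $\delta>0$ such that, for large $k$,

$$|\mu_i+\mu_j|\ge\delta\max\{|\mu_i|,|\mu_j|\}\to\infty\qquad\text{unless } i,j\in B. \tag{4.5}$$

Define

$$\omega=f_I-f_J-{\sum}'\frac{2\gamma_{ij}}{\mu_i+\mu_j},$$

where the sum is over the pairs $i\le j$ that are not both in $B$. By (J2) and (4.4), $y\circ\omega=t-P(f_B)t=t$.

*Step 4: $e\pm\omega\in\operatorname{int}K$.* By (4.3) and $s^0\in\operatorname{int}K$, there is $\varepsilon>0$ such that, for large $k$,

$$P(f_I)\gamma=P(f_I)(y-t)=-2P(f_I)b\succeq\varepsilon f_I.$$

Let $y_I=\sum_{i\in I}\mu_if_i$. Applying (J3) in the algebra $V(f_I)$ gives

$$P(f_I)(e-\omega)=L(y_I)^{-1}P(f_I)\gamma\succeq\varepsilon\sum_{i\in I}\mu_i^{-1}f_i .$$

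Put $g=\sum_{i\in I}\sqrt{\mu_i}\,f_i+f_J+f_B$, and consider $P(g)(e-\omega)$.

- Its part in $V(f_I)$ is at least $\varepsilon f_I$.
- Its Peirce components with $i\in I$, $j\notin I$ are $O(\mu_i^{-1/2})$, by (4.5).
- Its remaining part is $2f_J+f_B+o(1)$, again by (4.5).

So $P(g)(e-\omega)\in\operatorname{int}K$ for large $k$, and hence $e-\omega\in\operatorname{int}K$. The same argument with $J$ in place of $I$, starting from $P(f_J)\gamma=-2\theta P(f_J)a$ and using $|\mu_j|=-\mu_j$ for $j\in J$, gives $e+\omega\in\operatorname{int}K$.

Now $x=(e+\omega)/(2\theta)$ and $s=(e-\omega)/2$ lie in $\operatorname{int}K$ and operator commute. They satisfy $x\circ y=a$ and $s\circ y=-b$. Therefore

$$(QL(x)-RL(s))y=Qa+Rb=0.$$

Since $I\cup J\ne\emptyset$, we have $y\neq0$ for large $k$. This contradicts (A3). □

The passage from bounds to solutions uses a standard barrier and degree argument; compare [8].

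**Lemma 4.2.** *Assume* (A2). *Then $\pi$ is injective on $\mathscr C_e$. If, moreover, $q$ is strictly feasible and $\langle x,s\rangle$ has bounded sublevel sets on $\mathscr F(q)$, then $\mathscr F^*(q,w)$ is nonempty and compact for every $w\in K$.*

*Proof.* Injectivity follows from (J4) and (A2).

Consider $\psi=\langle x,s\rangle-\log(\det x\det s)$ on the points of $\mathscr F(q)$ with $x,s\in\operatorname{int}K$. By (J4), $\langle x,s\rangle$ is bounded on each sublevel set of $\psi$. Also $\det x\det s$ is bounded away from zero there. So these sets are compact, and $\psi$ has a minimizer. The optimality condition is $(x-s^{-1},x^{-1}-s)\in\mathscr L^*$. By (J4) and (A2), $x=s^{-1}$. Thus $\mathscr F^*(q,e)$ is a single point.

The set $\mathscr U\cap\mathscr F(q)$ is open in an affine space of dimension $\dim V$. By the boundedness hypothesis, $(x,s)\mapsto x\circ s$ is a proper map from this set to the connected set $\operatorname{int}K$. At the unique preimage of $e$, a vector $(a,b)\in\mathscr L$ in the kernel of the derivative satisfies $b=-P(x^{-1})a$, so it is zero. The map therefore has degree $\pm1$ and is onto.

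For any $w\in K$, solutions for the weights $w+e/k$ are bounded, and they accumulate at a point of $\mathscr F^*(q,w)$. This set is closed. It is bounded because $\langle x,s\rangle=\operatorname{tr}w$ on it. □

**Theorem 4.2.** *Let $K$ be any symmetric cone. Suppose that $(Q,R)$ is row sufficient at every weight or, more generally, that* (A1) *and* (A3) *hold. Then the following are equivalent for $q\in V$:*

- **(i)** *$q$ is strictly feasible;*
- **(ii)** *$\mathscr F^*(q,w)$ is nonempty and compact for every $w\in K$;*
- **(iii)** *$\mathscr F^*(q,w)$ is nonempty for some $w\in\operatorname{int}K$.*

*Proof.* Lemma 3.3, Theorem 4.1 and Lemma 4.2 give (i)⇒(ii). The implication (ii)⇒(iii) is trivial, and (iii)⇒(i) follows from (J5). □

Theorem 4.1 also extends the linear case of the homeomorphism theorems in [6, 7] beyond monotone problems.

**Theorem 4.3.** *Assume* (A1). *Then the following are equivalent:*

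- **(i)** *$(Q,R)$ is column sufficient at every $w\in\operatorname{int}K$;*
- **(ii)** *for each $(x,s)\in\mathscr U$, the Newton system $Qa+Rb=0$, $s\circ a+x\circ b=0$ has only the zero solution;*
- **(iii)** *$H(x,s)=(x\circ s,\,Qx+Rs)$ is a diffeomorphism of $\mathscr U$ onto $\operatorname{int}K\times\mathscr Q$.*

*Proof.* Lemma 3.2 gives (i)⇒(ii), and (iii)⇒(i) is clear.

Assume (ii). Let $x,s\in\operatorname{int}K$ operator commute, and let $(QL(x)-RL(s))y=0$. Then $(x\circ y,-s\circ y)$ solves the Newton system, so $y=0$. Thus (A3) holds. By Theorem 4.1, the local diffeomorphism $H:\mathscr U\to\operatorname{int}K\times\mathscr Q$ is proper. Its target is connected, so all fibers have the same cardinality. By Lemma 4.2, the fiber over $(e,q)$ is a single point. □

## 5. Second-order Cones and the Zero Weight

In this section $K$ is a product of half-lines and $r$ second-order cones of dimension at least three. (A two-dimensional second-order cone is a product of two half-lines.) We assume only that $(Q,R)$ is row sufficient at $0$.

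For a second-order block $l$, let $Z_l$ be the set of pairs in $\mathscr L^*\cap\mathscr C_0$ that vanish outside that block. By row sufficiency, $Z_l$ is a convex cone.

**Definition 5.1.** The block $l$ is *exceptional* if $Z_l$ is a single ray, spanned by a pair $(R^Ty_l,-Q^Ty_l)$ whose two components are both nonzero. Its *exceptional hyperplane* is $\{q:\langle y_l,q\rangle=0\}$.

There are at most $r$ exceptional hyperplanes, and they depend only on $(Q,R)$.

**Theorem 5.1.** *Let $K$ be as above, and let $(Q,R)$ be row sufficient at $0$. If $q$ is strictly feasible and lies on no exceptional hyperplane, then $\mathscr F^*(q,w)$ is nonempty and compact for every $w\in K$.*

*Proof.* By Lemmas 3.3 and 4.2, it suffices to show that $\langle x,s\rangle$ has bounded sublevel sets on $\mathscr F(q)$. Suppose not, and apply Lemma 4.1. We may assume that all ratios of the numbers $\lambda_i^k$ converge in $[0,\infty]$. The point $(x^0,s^0)$, with $x^0,s^0\in\operatorname{int}K$, will be chosen in Step 2.

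Let $\Gamma$ be the set of limits of sequences $z_k-(\hat x_k,\hat s_k)$ with $z_k\in\mathscr C_e$, and put $E=\mathscr C_e-\Gamma$. We claim that

$$\big((\xi,\eta)+\mathscr L\big)\cap E=\emptyset. \tag{5.1}$$

Indeed, by (4.1), a common point would give $z\in\mathscr C_e$ and an unbounded sequence $z_k\in\mathscr C_e$ with $\pi(z_k)\to\pi(z)$. But $\pi$ is injective on $\mathscr C_e$, so by invariance of domain it maps $\mathscr C_e$ homeomorphically onto its image. Hence $z_k\to z$, which is impossible. We shall now construct a point that violates (5.1).

*Step 1: points of $E$.* The set $E$ is a product over the blocks, so we work in one block at a time. Given a frame $(c,c')$ of a second-order block, we write $a=(a_1,a_2,\tilde a)$ for $a=a_1c+a_2c'+\tilde a$ with $\tilde a\perp c,c'$. Then

$$\det a=a_1a_2-\tfrac12\|\tilde a\|^2,\qquad a^{-1}=(a_2,a_1,-\tilde a)/\det a .$$

Up to exchanging the roles of $x$ and $s$, there are four types of blocks. For each type we give a condition under which a pair $(\xi',\eta')$ lies in the corresponding factor of $E$.

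**(a)** *All indices of the block are in $B$.* The condition is $\xi'+\eta'=0$. Choose an interior $x$ with $x-x^{-1}=\xi'$. Then $(\xi',\eta')=(x,x^{-1})-(x^{-1},x)$, and $\Gamma$ contains $\mathscr C_e$ in this block.

**(b)** *All indices are in $I$.* The condition is that $\eta'$ is interior. Since $(\hat x_k+a)^{-1}\to0$ for every $a$, the set $\Gamma$ contains all pairs $(a,0)$. Now write $(\xi',\eta')=(\eta'^{-1},\eta')-(\eta'^{-1}-\xi',0)$.

**(c)** *The limit frame is $(c,c')$, with indices in $I$ and $B$ respectively.* The condition is

$$\eta_1'>0,\qquad \xi_2'+\det\eta'/\eta_1'=0.$$

If $a_2>0$, then $\hat x_k+a$ is interior for large $k$ and its inverse tends to $c'/a_2$. So $(a,c'/a_2)\in\Gamma$. Choose $\tau>0$ with $1/\tau-\tau=\xi_2'$, and put $s=\eta'+c'/\tau$. Then $\det s/s_1=\tau$, so $s$ is interior and $a=s^{-1}-\xi'$ has $a_2=\tau$. Hence $(\xi',\eta')=(s^{-1},s)-(a,c'/a_2)$ lies in $E$.

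**(d)** *The limit frame is $(c,c')$, with indices in $I$ and $J$ respectively.* Let $\lambda_k,\lambda_k'$ be the two diverging numbers, and let $(\lambda_k,\lambda_k')/(\lambda_k+\lambda_k')\to(p,p')$. The condition is that $\xi_2',\eta_1'>0$ and

$$p'\xi_2'\neq p\,\eta_1'\qquad\text{or}\qquad p'\tilde\xi'+p\,\tilde\eta'=0. \tag{5.2}$$

To see this, note that in any frame, for $T,T'>0$ and $\phi$ orthogonal to the frame, the elements

$$\Big(T,\ \tfrac1{T'}+\tfrac T2\|\phi\|^2,\ T\phi\Big)\quad\text{and}\quad\Big(\tfrac1T+\tfrac{T'}2\|\phi\|^2,\ T',\ -T'\phi\Big) \tag{5.3}$$

are interior and inverse to each other. Use (5.3) in the $k$th frame with $T=\lambda_k+\alpha$, $T'=\lambda_k'+\beta$ and $\phi=h_k/(T+T')$, where $h_k\to h$. This shows that

$$(\alpha c+ph,\ \beta c'-p'h)\in\Gamma\qquad\text{for all }\alpha,\beta\in\mathbb R,\ h\perp c,c'.$$

Used in the frame $(c',c)$, formula (5.3) gives, for every $\phi$, a point $(x,s)\in\mathscr C_e$ with $x_2=\xi_2'$, $s_1=\eta_1'$, $\tilde x=\xi_2'\phi$ and $\tilde s=-\eta_1'\phi$. It thus suffices to solve

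$$\tilde\xi'=\xi_2'\phi-ph,\qquad \tilde\eta'=-\eta_1'\phi+p'h.$$

In the first case of (5.2) this system is nonsingular. In the second case it is solved by $\phi=0$ and $h=\tilde\eta'-\tilde\xi'$.

*Step 2: resonant blocks.* Call a block of type (d) *resonant* if $p'x_2=ps_1$ holds in it for all $(x,s)$ with $\pi(x,s)=q$. The points with $x,s\in\operatorname{int}K$ form a nonempty open subset of this affine space. So we can choose $(x^0,s^0)$ with $p'x_2^0\neq ps_1^0$ in every nonresonant block of type (d).

In a resonant block $l$, strict feasibility forces $p,p'>0$. Moreover $(pc,p'c')\in Z_l$, and the vector $y$ representing this pair satisfies $\langle y,q\rangle=ps_1^0-p'x_2^0=0$. By the hypothesis on $q$, the cone $Z_l$ must contain a pair $(u,v)$ off the ray of $(pc,p'c')$. The sum of the two pairs lies in $\mathscr C_0$, so $u\in\mathbb R_+c$ and $v\in\mathbb R_+c'$. Therefore

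$$(c,0),\ (0,c')\in\mathscr L^*\qquad\text{for every resonant block.} \tag{5.4}$$

*Step 3: reaching $E$.* Consider pairs $(a,b)\in\mathscr L$ that satisfy the homogeneous equations in the second column of the following table.

| type | homogeneous equations | quantity to be prescribed | adjoint pair |
|---|---|---|---|
| (a) | none | $a+b$ | $(h,-h)$ |
| (b) | $b=0$ | none | $(u,0)$ |
| (c) | $b_1=0,\ \tilde b=0$ | $a_2+b_2$ | $(u,-hc')$ with $u_2=h$ |
| (d), nonresonant | $a_2=b_1=0$ | none | $(\alpha c,\beta c')$ |
| (d), resonant | $a_2=b_1=0$ | $p'\tilde a+p\tilde b$ | $(\alpha c+ph,\beta c'-p'h)$ |

Suppose the quantities in the third column can be prescribed arbitrarily and simultaneously. Then (4.1) and Steps 1 and 2 let us place $(\xi+a,\eta+b)$ in $E$, contrary to (5.1).

So some combination of these quantities, with multipliers $h$ that are not all zero, agrees on $\mathscr L$ with a combination of the homogeneous equations. Writing this relation as $\langle u,b\rangle=\langle v,a\rangle$, we obtain $(u,v)\in\mathscr L^*$ whose blocks have the form in the last column. By (5.4), we may take $\alpha=\beta=0$ in the resonant blocks.

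Every block of $(u,v)$ then lies in $\mathscr C_0-\mathscr C_0$. Except in type (c) with $h\neq0$, its two components operator commute and have product in $-K$, so this follows as in Lemma 3.3. In type (c) with $h>0$, we write

$$(u,-hc')=(u+\tau c,0)-(\tau c,hc')$$

with $\tau$ large. The case $h<0$ follows by changing signs.

By (3.1), $\langle u,v\rangle=0$. The five rows of the table contribute $-\|h\|^2$, $0$, $-h^2$, $0$ and $-pp'\|h\|^2$ to this inner product. Hence all multipliers $h$ vanish, a contradiction. □

The exceptional hyperplanes cannot be removed.

**Example 5.1.** Identify the three-dimensional second-order cone with the cone of positive semidefinite $2\times2$ matrices. Consider the constraint $S=M(X)+q$, where

$$M(X)=AXA^T=\begin{pmatrix}X_{22}&X_{22}-X_{12}\\X_{22}-X_{12}&X_{11}-2X_{12}+X_{22}\end{pmatrix},\qquad A=\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$

Unweighted solvability for maps of the form $AXA^T$ was studied in [18]. The point here is that this map is row and column sufficient at $0$.

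*Sufficiency.* We have $A^T=DAD$ for $D=\operatorname{diag}(1,-1)$. So $M^T$ is conjugate to $M$ by an automorphism of $V$, and it suffices to prove column sufficiency. Suppose that $S=M(X)$, that $(X,S)\in\mathscr C_0-\mathscr C_0$, and that

$$\langle X,S\rangle=2\det X+X_{22}^2<0 .$$

Let $Y$ be the adjugate of $S$. Since $\det S=\det X$, the binary form $\det(\alpha X+\beta Y)$ has discriminant

$$\Delta=\langle X,S\rangle^2-4\det X\det S=X_{22}^2\,(4\det X+X_{22}^2),$$

and the factor in parentheses is negative.

For a pair in $\mathscr C_0$, the first component and the adjugate of the second lie on one ray of $K$. Hence $X$ and $Y$ lie in the span of two elements of $K$. If they are independent, their span contains a positive definite matrix and a nonzero traceless one. The form then takes both signs, so $\Delta>0$, which is impossible. If they are dependent, then $\Delta=0$, so $X_{22}=0$ and $X_{12}\ne0$. But then $Y=X-\operatorname{diag}(2X_{12},0)$ is independent of $X$. This contradiction proves column sufficiency at $0$.

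*Unsolvability.* Every $q$ is strictly feasible, as we see by taking $X$ to be a large multiple of the identity. If $q_{11}=0$ and $q_{12}>0$, direct expansion shows that every feasible pair satisfies

$$\langle X,S\rangle=\det X+\det S+(X_{22}+q_{12})^2\ge q_{12}^2 .$$

Thus $\mathscr F^*(q,w)=\emptyset$ whenever $q_{11}=0$ and $q_{12}>\sqrt{\operatorname{tr}w}$.

Example 5.1 has two consequences.

- **(a)** The hypothesis of Theorem 4.2 cannot be replaced by row and column sufficiency at $0$, even if one only wants to solve the unweighted problem.
- **(b)** For the direct sum of $r$ copies and any fixed weight, the unsolvable vectors $q$ contain relatively open subsets of $r$ distinct hyperplanes. So the bound $r$ in Theorem 5.1 is sharp.

## 6. Maximal Complementarity

Following [4], we call a solution a *maximal complementarity solution* if it maximizes the number of blocks in which $x+s$ is interior. We can now state results of the kind listed in [4, Table 1] with strict feasibility in place of solvability.

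**Theorem 6.1.** *Let $K$ be any symmetric cone, let $(Q,R)$ be row and column sufficient at every weight, and let $q$ be strictly feasible. For every $w\in K$, the set $\mathscr F^*(q,w)$ is nonempty, compact and convex. It is a single point if $w\in\operatorname{int}K$. The maximal complementarity solutions form a nonempty convex set that contains the relative interior of $\mathscr F^*(q,w)$.*

*Proof.* The assertions on $\mathscr F^*(q,w)$ follow from Definition 3.1 and Theorems 4.2 and 4.3.

Let $\Lambda$ be the set of blocks in which $x+s$ is interior for some solution. This property passes to every convex combination that gives that solution a positive coefficient. So each relative interior point of $\mathscr F^*(q,w)$ has it in all blocks of $\Lambda$. The maximal complementarity solutions are therefore the solutions that have it in all blocks of $\Lambda$, and these form a convex set. □

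On the orthant, the central path of a sufficient, strictly feasible problem leads to a maximal complementarity solution [14, 19]. This fails on second-order cones, even under the hypotheses of Theorem 6.1.

**Example 6.1.** Let $x=(X,X',\xi)$ and $s=(S,S',\sigma)$, where the capital letters are symmetric $2\times2$ matrices and $\xi,\sigma\in\mathbb R$. Impose the constraints

$$S_{11}=2X_{12},\qquad S_{12}=X_{12}-X_{11},\qquad S_{22}=X_{22}+1,$$
$$S'_{11}=\sigma,\qquad S'_{12}=X'_{12}+X_{11},\qquad S'_{22}=1,\qquad X'_{11}+\xi=1.$$

They are strictly feasible: take $X_{11}=X_{12}=1$, $X_{22}=\sigma=2$ and $X'=\operatorname{diag}(\tfrac12,1)$. Using the same letters for the elements of $\mathscr L$ and $\mathscr L^*$, we compute

$$\begin{aligned}
\text{on }\mathscr L:&\quad \langle X,S\rangle=2X_{12}^2+X_{22}^2, &&\langle X',S'\rangle+\xi\sigma=2X'_{12}(X'_{12}+X_{11}),\\
\text{on }\mathscr L^*:&\quad \langle X,S\rangle=2X_{12}^2+X_{22}^2+2X_{11}X'_{12}, &&\langle X',S'\rangle+\xi\sigma=2(X'_{12})^2 .
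\end{aligned}$$

Apply Lemma 3.1 in each block to an element of $\mathscr C_w-\mathscr C_w$. If it lies in $\mathscr L$, then $X_{12}=X_{22}=0$ and $X\circ S=0$, whence $X_{11}=0$. If it lies in $\mathscr L^*$, then $X'_{12}=0$. In either case both displayed expressions are nonnegative, so they vanish. Thus the pair is row and column sufficient at every weight.

The pair is not Cartesian $P_*(\kappa)$ for any $\kappa$. Indeed, an element of $\mathscr L$ with $X=\operatorname{diag}(1,0)$, $X'_{12}=-\tfrac12$ and $\sigma=0$ has block inner products $0,-\tfrac12,0$. Nor is it an $R_0$-pair, since $X'_{22}$ does not occur in the constraints.

Now let $w=\mu e$ with $\mu>0$. Then $X=\mu S^{-1}$ gives

$$X_{12}=X_{11}(X_{11}-X_{12})/S_{22}\le X_{11}^2,\qquad \mu\le X_{11}S_{11}\le2X_{11}^3 .$$

Similarly, $X'=\mu S'^{-1}$ gives $X'_{12}=-X'_{11}S'_{12}$, so $S'_{12}=X_{11}/(1+X'_{11})\ge X_{11}/2$. Hence $\sigma=S'_{11}\ge X_{11}^2/4$, and

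$$\xi=\mu/\sigma=O(\mu^{1/3})\qquad\text{as }\mu\to0.$$

For $w=0$ there is a solution with $X=0$, $X'=\operatorname{diag}(\tfrac12,0)$, $\xi=\tfrac12$ and $\sigma=0$. By convexity, $\sigma=0$ at every solution. So every limit point of the central path has $\xi+\sigma=0$, and it is not a maximal complementarity solution.

**Remark 6.1.** The proof of Theorem 5.1 uses that every block has rank at most two. For blocks of higher rank, we do not know whether row sufficiency at the zero weight gives solvability for almost every strictly feasible $q$. The bound in Theorem 4.1 is qualitative, and we obtain no iteration bound from it.

## References

[1] R.W. Cottle, J.-S. Pang, V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra Appl. 114/115 (1989), 231-249.

[2] F.A. Potra, Weighted complementarity problems - a new paradigm for computing equilibria, SIAM J. Optim. 22 (2012), 1634-1654.

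[3] F.A. Potra, Sufficient weighted complementarity problems, Comput. Optim. Appl. 64 (2016), 467-488.

[4] X. Chi, J.-S. Chen, Sufficient weighted second-order cone complementarity problems, J. Nonlinear Var. Anal. 9 (2025), 863-883.

[5] M.S. Gowda, Y. Song, On semidefinite linear complementarity problems, Math. Program. 88 (2000), 575-587.

[6] R.D.C. Monteiro, J.-S. Pang, On two interior-point mappings for nonlinear semidefinite complementarity problems, Math. Oper. Res. 23 (1998), 39-60.

[7] A. Yoshise, Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones, SIAM J. Optim. 17 (2006), 1129-1153.

[8] X. Chi, M.S. Gowda, J. Tao, The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra, J. Global Optim. 73 (2019), 153-169.

[9] M.S. Gowda, Weighted LCPs and interior point systems for copositive linear transformations on Euclidean Jordan algebras, J. Global Optim. 74 (2019), 285-295.

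[10] Z. Luo, N. Xiu, Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones, Sci. China Ser. A 52 (2009), 1769-1784.

[11] J. López, R. López, H. Ramírez, Linear complementarity problems over symmetric cones: characterization of $Q_b$-transformations and existence results, J. Optim. Theory Appl. 159 (2013), 741-768.

[12] L. Qin, L. Kong, J. Han, Sufficiency of linear transformations on Euclidean Jordan algebras, Optim. Lett. 3 (2009), 265-276.

[13] H. Väliaho, $P_*$-matrices are just sufficient, Linear Algebra Appl. 239 (1996), 103-108.

[14] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.

[15] J. Faraut, A. Korányi, Analysis on Symmetric Cones, Oxford University Press, New York, 1994.

[16] M. Baes, Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras, Linear Algebra Appl. 422 (2007), 664-700.

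[17] Yu.E. Nesterov, M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, Math. Oper. Res. 22 (1997), 1-42.

[18] R. Balaji, T. Parthasarathy, The Q-property of a multiplicative transformation in semidefinite linear complementarity problems, Electron. J. Linear Algebra 16 (2007), 419-428.

[19] T. Illés, J. Peng, C. Roos, T. Terlaky, A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems, SIAM J. Optim. 11 (2000), 320-340.
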